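# The Sample Size Required for Adaptive Inverse Reinforcement Learning in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive inverse reinforcement learning (IRL), an observer watches stochastic gradient agents maximize an unknown reward $R$ on $\mathbb R^N$ and tries to recover the Gibbs measure $p_R\propto e^R$. We determine how many observations this takes, for each reward and each known law $\pi$ of the observation points, up to a factor $\exp(O(\sqrt N\log N))$ and a dimension-free change of accuracy. The reward need not be concave: we assume a Lipschitz gradient and a log-Sobolev inequality. For smooth $\pi$, the logarithm of the required sample size is $\mathrm{KL}(p_R\|\pi)+O(\sqrt N\log N)$. Hence the sample size is subexponential in $N$ exactly when this divergence is $o(N)$. The order $\sqrt N$ of the correction is optimal up to logarithms, even with exact gradients and even if only one sample from $p_R$ is wanted. If $\pi$ is unknown, $N^{\Omega(N)}$ observations can be necessary. We also determine, to the same precision, how fast a Markov switching reward can change and still be tracked.

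## I. Introduction

The goal of inverse reinforcement learning (IRL) is to infer what an agent is optimizing from the way it behaves. Krishnamurthy and Yin [1] introduced an adaptive version, in which the observer watches agents that are still learning. They proposed a passive Langevin algorithm and proved that it converges weakly to a diffusion whose stationary law encodes the reward. One of their motives was to avoid the curse of dimensionality in integrating gradients on a grid. A weak limit in fixed dimension cannot show whether this is possible. *How many observations does an inverse learner need in high dimension, and what property of the agents determines this number?*

### A. RL and IRL Algorithms

The forward learners are agents that run

$$\theta_{k+1}=\theta_k+\mu g_k,\qquad g_k=\nabla R(\theta_k)+\xi_k,\tag{1}$$

with step size $\mu$ and noise $\xi_k$. When one agent stops, the next starts at an independent point with law $\pi$. The inverse learner reads the pairs $(\theta_k,g_k)$ off the iterates and cannot influence them. An unknown step size only rescales $R$, and we absorb this factor into $R$. The target is

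$$p_R(\theta)\propto\exp R(\theta).$$

Write $A^\delta=\{\theta:\operatorname{dist}(\theta,A)\le\delta\}$. Define the *coverage number*

$$\boxed{K_\delta(R,\pi)=\sup\Big\{\frac1{\pi(A^\delta)}:\ A\text{ closed},\ p_R(A)\ge\delta\Big\}\in[1,\infty].}\tag{2}$$

It is the longest mean waiting time for a visit near a set of substantial Gibbs mass.

**Informal Statement of Result.** *At fixed accuracy, $K_\delta(R,\pi)\exp(O(\sqrt N\log N))$ observations suffice to reconstruct $R$ and $p_R$. No algorithm can produce even one accurate sample from $p_R$ with much fewer than $K_\delta(R,\pi)$ observations. For smooth $\pi$, the required number $n^*$ satisfies*

$$\boxed{\log n^*=\mathrm{KL}(p_R\|\pi)+O(\sqrt N\log N).}\tag{3}$$

Theorems 1 and 5 are the formal statements. One estimator attains the upper bound for all rewards in the class. The lower bound holds at every reward, against an observer who has to distinguish it from a single alternative.

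### B. Context and Discussion

(i) *Passive Langevin algorithms.* The algorithm of [1] weights each gradient by a narrow kernel centered at its current iterate. In high dimension almost all weights are negligible, which led to the multi-kernel algorithms of [1], [2]. Snow and Krishnamurthy [3] proved finite-sample Wasserstein and reconstruction bounds for the single-kernel algorithm. They left for future work the multi-kernel algorithm, which is designed for high dimension and unknown $\pi$. A kernel-free method for Langevin agents appears in [4]. These works analyze particular algorithms and do not identify the optimal dependence on $N$.

(ii) *Importance sampling.* Chatterjee and Diaconis [5] showed that importance sampling needs about $e^{\mathrm{KL}}$ draws when the log density ratio concentrates. Formula (3) has the same leading term, and we use their concentration argument to evaluate (2). Their result concerns one estimator, which evaluates the density ratio. Our observer never sees a value of $R$, and our lower bound covers all algorithms.

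(iii) *Parallel sampling.* Dogariu [6] proved lower bounds for log-concave samplers with few rounds of queries. They imply that a single batch must have size $\exp(N^{1-o(1)})$ in the worst case. Formula (3) gives the exponent for each target and each smooth design, with a matching upper bound.

(iv) *Low-degree learning.* Spectral truncation gives subexponential sample sizes for learning convex sets in Gaussian space [7] and Lipschitz functions under suitable log-concave measures [8]. There the error is measured under the law of the data. Here it is measured under $p_R$, which is unknown and may be nearly singular to that law.

(v) *Sources of the tools.* Kernels built from the inverse Langevin generator appear in [9]. Counting eigenvalues by hypercontractivity follows E. Milman [10]. The variance of the log density ratio is used as a proxy for KL in [11], and our comparison of the two adapts the transport argument of [12]. Our covering argument uses the proximal sampler [13], [14] and the two-scale log-Sobolev argument of [15].

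(vi) *Scope.* The results concern the number of observations. Our estimator searches a very large finite set and is not computationally efficient. We do not optimize the dependence on accuracy or conditioning. The upper bound needs the law of the observation points, whereas the lower bound in Theorem 1 holds for arbitrary adaptive agents.

### C. Organization

Sec. II outlines the argument and gives the algorithm. Sec. III contains examples. Sec. IV states and proves the main result, and Sec. V treats tracking. Sec. VI proves three propositions used in Sec. IV. Sec. VII proves the remaining lower bounds.

## II. Proof Outline and IRL Algorithm

### A. Outline of the Proof of (3)

For a density $q$, let $\mathcal L_q=\Delta+\nabla\log q\cdot\nabla$ be its Langevin generator. Let $(\lambda_i,\varphi_i)$ be the orthonormal eigenpairs of $-\mathcal L_q$ in $L^2(q)$.

A Hessian bound on $R$ gives $\|\mathcal L_qR\|_{L^2(q)}=O(\sqrt N)$. Up to a small error, $R$ is therefore determined by its coefficients with $\lambda_i=O(\sqrt N)$. There are only $\exp(O(\sqrt N\log N))$ of these. For $\lambda_i>0$, each is an average of gradients:

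$$\langle R,\varphi_i\rangle_q=\lambda_i^{-1}\,\mathbb E_q[\nabla R\cdot\nabla\varphi_i].\tag{4}$$

So whenever the observations cover $q$, we can estimate $\operatorname{Var}_q(R-\log q)$ without estimating $\nabla R$ at any point.

Two further facts make this an algorithm. First, this variance is small if and only if $q$ is close to $p_R$, uniformly in $N$. Second, the possible Gibbs measures have a net whose log-cardinality is $\exp(O(\sqrt N\log N))$.

For the lower bound, we raise the reward slightly on a set that carries Gibbs mass but is rarely visited.

### B. IRL Algorithm

The algorithm uses a finite set $\mathcal Q$ of densities and parameters $K,B,\rho,\Lambda,u$, chosen in Sec. IV-B. Call $q\in\mathcal Q$ *reachable* if there is a random pair $(X,\Theta)$ with

$$X\sim q,\qquad \operatorname{Law}(\Theta)\le K\pi,\qquad|\Theta|\le B\sqrt N,\qquad\mathbb E|X-\Theta|^2\le\rho^2.\tag{5}$$

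For each reachable $q$, fix such a pair before seeing the data and put $w=d\operatorname{Law}(\Theta)/d\pi$.

1. For each reachable $q$ and each eigenpair with $0<\lambda_i\le\Lambda$, form
$$k_i(\theta)=\lambda_i^{-1}w(\theta)\,\mathbb E[\nabla\varphi_i(X)\mid\Theta=\theta].$$
2. Split the $n$ observations into $u$ blocks of size $\lfloor n/u\rfloor$. Let $\hat r_i$ be the median of the block averages of $k_i(\theta_j)\cdot g_j$.
3. Return $\hat R=\log\hat q$, where
$$\boxed{\hat q=\operatorname*{arg\,min}_{q\text{ reachable}}S(q),\qquad S(q)^2=\sum_{0<\lambda_i\le\Lambda}\big(\hat r_i-\langle\log q,\varphi_i\rangle_q\big)^2.}\tag{6}$$

If no candidate is reachable, return any member of $\mathcal Q$. Samples from $\hat q$ can then be generated by ordinary Langevin dynamics, with no further observations.

## III. Examples

Take $\pi=\gamma$, the standard Gaussian. In each example the observer knows only the class defined in Sec. IV-A, and not the form of $R$.

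*Example 1. Bounded perturbation.* Let $R=-|\theta|^2/2+h$, where $|h|$ and the Lipschitz constant of $\nabla h$ are bounded independently of $N$. Then $\mathrm{KL}(p_R\|\gamma)=O(1)$. So $\exp(O(\sqrt N\log N))$ agents suffice, although $h$ may depend on all coordinates.

*Example 2. Mismatched scale.* Let $R=-\lambda|\theta|^2/2$ with fixed $\lambda>0$. Then
$$\log n^*=\tfrac N2\big(\log\lambda-1+\lambda^{-1}\big)+O(\sqrt N\log N).$$
Every $\lambda\ne1$ requires exponentially many agents.

*Example 3. Multimodal reward.* Let $R(\theta)=\sum_ir(\theta(i))$ with $r(x)=-x^2/2-2\cos x$. This reward has $2^N$ local maxima. Its log-Sobolev constant is independent of $N$, by tensorization. Hence $N^{-1}\log n^*$ tends to the KL divergence of the density proportional to $e^r$ from the one-dimensional Gaussian.

## IV. Finite-Sample Analysis of IRL Algorithm

*Notation.* Throughout, $N\ge2$ and $\kappa\ge1$. We write TV for total variation, $W_2$ for the quadratic Wasserstein distance, and $I(\nu\|p)=\mathbb E_\nu|\nabla\log(\nu/p)|^2$. We put $\gamma_t=\mathbf N(0,tI)$. Constants $C$ may change from line to line. They may depend on $\kappa$ and on accuracy parameters, but never on the dimension, the reward or the design.

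### A. Assumptions

Let $\mathcal P_d(\kappa)$ be the set of probability densities $p=e^{-f}$ on $\mathbb R^d$ satisfying:

**(A1)** $\nabla f$ is $\kappa$-Lipschitz.

**(A2)** The log-Sobolev inequality (LSI) holds with constant $\kappa$: $\mathrm{KL}(\nu\|p)\le\frac\kappa2I(\nu\|p)$ for all $\nu$.

Let $\mathcal R(\kappa)$ be the set of rewards with $p_R\in\mathcal P_N(\kappa)$ and $|\mathbb E_{p_R}\theta|\le\kappa\sqrt N$.

We always assume (F1) below. The upper bound also assumes (F2).

**(F1)** The point $\theta_k$ is a function of earlier observations and independent randomness. Given the past and $\theta_k$, the law of $g_k$ depends on $R$ only through $R(\theta_k)$ and $\nabla R(\theta_k)$.

**(F2)** The pairs $(\theta_k,g_k)$ are i.i.d., and $\theta_k$ has a known law $\pi$. Also $\mathbb E[g_k|\theta_k]=\nabla R(\theta_k)$ and $\mathbb E[|g_k-\nabla R(\theta_k)|^2\,|\,\theta_k]\le\sigma^2$.

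An estimate $\hat R$ is *$\varepsilon$-accurate* if $\mathrm{TV}(p_{\hat R},p_R)\le\varepsilon$ and $\operatorname{Var}_{p_R}(\hat R-R)\le\varepsilon^2$. A *sampler* is a randomized rule that turns the observations into one point $\alpha$. Its *error* is $\mathrm{TV}(\operatorname{Law}(\alpha),p_R)$, where the law includes the randomness of the data. An estimate that is $\varepsilon$-accurate with probability $1-\varepsilon$ gives a sampler with error at most $2\varepsilon$. Lower bounds for samplers therefore apply to estimates.

*Remarks.*

- The first steps of the agents in (1) satisfy (F2) when the noise is i.i.d. and centered with finite variance. No regularity of $\pi$ is assumed.
- We use the following consequences of (A2); see [16]. The Poincaré inequality $\operatorname{Var}_pF\le\kappa\,\mathbb E_p|\nabla F|^2$ holds. So does Talagrand's inequality $W_2^2(\nu,p)\le2\kappa\,\mathrm{KL}(\nu\|p)$. For 1-Lipschitz $F$, we have $\mathbb E_pe^{s(F-\mathbb E_pF)}\le e^{\kappa s^2/2}$.
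- If $\nabla^2f\succeq mI$, the LSI constant is at most $1/m$ (Bakry–Émery). Adding a function of oscillation $a$ to $f$ multiplies it by at most $e^a$ (Holley–Stroock).
- For $R\in\mathcal R(\kappa)$, the Poincaré inequality and $\mathbb E_{p_R}\nabla R=0$ give
$$\mathbb E_{p_R}|\theta|^2\le CN,\qquad|\nabla R(\theta)|\le C(\sqrt N+|\theta|).\tag{7}$$
- Let $q=e^{-V}\in\mathcal P_d(\kappa)$ and let $v$ be a Lipschitz vector field. Put $\operatorname{div}_qv=\operatorname{div}v-\nabla V\cdot v$, so that $\mathcal L_q=\operatorname{div}_q\nabla$. Integration by parts, after mollifying $v$, gives
$$\mathbb E_q[F\operatorname{div}_qv]=-\mathbb E_q[\nabla F\cdot v],\qquad\mathbb E_q(\operatorname{div}_qv)^2=\mathbb E_q\big[\operatorname{tr}((\nabla v)^2)+v\cdot\nabla^2V\,v\big].\tag{8}$$

### B. Main Result and Proof

**Theorem 1.**

1. *For every $\kappa$ and $\varepsilon\in(0,1)$ there are $\delta\in(0,1)$ and $C$, depending only on $(\kappa,\varepsilon)$, with the following property. Under (F2), algorithm (6) can be tuned using only $(N,n,\pi,\sigma,\kappa,\varepsilon)$ so that it is $\varepsilon$-accurate with probability at least $1-\varepsilon$ for every $R\in\mathcal R(\kappa)$ with*
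$$n\ge(1+\sigma^2)\,K_\delta(R,\pi)\,\exp(C\sqrt N\log N).$$

2. *Let $R\in\mathcal R(\kappa)$ and $0<\delta\le1/(2\sqrt\kappa)$. Consider any forward learner satisfying (F1), and let $\bar\pi=n^{-1}\sum_{k\le n}\operatorname{Law}(\theta_k)$ under $R$. Suppose*
$$n\le10^{-4}\delta^3K_\delta(R,\bar\pi).$$
*Then there is $R'\in\mathcal R(2\kappa)$ with $0\le R'-R\le1/2$ such that every sampler has error at least $10^{-4}\delta^3$ at $R$ or at $R'$.*

Under (F2) we have $\bar\pi=\pi$. Part 1 uses three propositions, proved in Sec. VI.

**Proposition 2.** *If $q\in\mathcal P_d(\kappa)$ and $d\ge2$, then $-\mathcal L_q$ has discrete spectrum, with at most $2d^{C\Lambda}$ eigenvalues in $[0,\Lambda]$.*

**Proposition 3.** *Let $p,q\in\mathcal P_d(\kappa)$ and $h=\log(p/q)$.*

*(a) $\mathrm{KL}(q\|p)\le5\kappa^2\operatorname{Var}_qh$.*

*(b) For each $b\in(0,1)$ there is $\omega(\kappa,b)>0$, independent of $d$, such that $\mathrm{TV}(p,q)\le\omega(\kappa,b)$ implies $\operatorname{Var}_qh\le b^2$.*

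**Proposition 4.** *For each $\delta\in(0,1)$, the set $\{p_R:R\in\mathcal R(\kappa)\}$ contains a $\delta$-net $\mathcal Q$ in total variation with $\log|\mathcal Q|\le\exp(C\sqrt N\log N)$.*

**Proof of Theorem 1.** Steps 1–3 prove part 1, and Steps 4–5 prove part 2. Write $p=p_R$.

For part 1, choose $b>0$ with $12\kappa b\le\min\{\varepsilon,\omega(\kappa,\varepsilon)\}$. Choose $\delta\le\min\{1/6,\omega(\kappa,b)\}$ so small that $\rho:=\delta+\sqrt{12\kappa\delta}$ satisfies $\kappa^{3/2}\rho\le b$. Take $\mathcal Q$ from Proposition 4. By (7), there is a constant $B$ with $q(|x|>(B-1)\sqrt N)\le\delta$ for all $q\in\mathcal Q$.

*Step 1. A candidate near $p$ is reachable.* Let $q\in\mathcal Q$ satisfy $\mathrm{TV}(q,p)\le\delta$, and suppose $K\ge2K_\delta$, where $K_\delta=K_\delta(R,\pi)$. By (2), every closed $A$ satisfies
$$q(A)\le K_\delta\,\pi(A^\delta)+2\delta.$$

We use Strassen's theorem [17, Theorem 11]. Let $\nu,\nu'$ be finite measures of equal mass on Polish spaces, and let $F$ be a closed relation. If $\nu(A)\le\nu'(F(A))+e$ for all compact $A$, then some coupling puts mass at most $e$ outside $F$.

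Apply this with $\nu'=K_\delta\pi$ and with $\nu$ equal to $q$ plus mass $K_\delta-1$ at an extra isolated point. Relate the extra point to every $\theta$, and relate $x$ to $\theta$ when $|x-\theta|\le\delta$. We obtain a measure on $\{|x-\theta|\le\delta\}$ with mass at least $1-2\delta$ and marginals at most $q$ and $K_\delta\pi$.

Delete the pairs with $|x|>(B-1)\sqrt N$ and normalize. The second marginal is now at most $2K_\delta\pi$ and is supported in $\{|\theta|\le B\sqrt N\}$. The first marginal $\tilde q$ is at most $q/(1-3\delta)$, so Talagrand's inequality gives $W_2^2(\tilde q,q)\le12\kappa\delta$. Gluing with an optimal coupling of $q$ and $\tilde q$ yields (5).

*Step 2. All scores are accurate.* Fix a reachable $q$ and put $h_q=R-\log q$. We bound three errors in $S(q)$ as an estimate of $\sqrt{\operatorname{Var}_qh_q}$.

*Truncation.* By (7) and (8),
$$\|\mathcal L_qh_q\|_{L^2(q)}^2\le4\kappa^2N+\kappa\,\mathbb E_q|\nabla h_q|^2\le CN.$$
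Take $\Lambda=\sqrt{CN}/b$. Then the part of $h_q$ with eigenvalues above $\Lambda$ has norm at most $b$. By Proposition 2, the sum in (6) has at most $m=\exp(C\sqrt N\log N)$ terms.

*Bias.* Let $e_i=\mathbb E[k_i(\theta_1)\cdot g_1]-\langle R,\varphi_i\rangle_q$. By (4), for every unit vector $(a_i)$,
$$\sum_ia_ie_i=\mathbb E\Big[(\nabla R(\Theta)-\nabla R(X))\cdot\sum_i\frac{a_i}{\lambda_i}\nabla\varphi_i(X)\Big]\le\kappa\rho\Big(\sum_i\frac{a_i^2}{\lambda_i}\Big)^{1/2}\le b.$$
Here we used $\mathbb E_q[\nabla\varphi_i\cdot\nabla\varphi_j]=\lambda_i1_{\{i=j\}}$ and $\lambda_i\ge1/\kappa$. So the bias vector has norm at most $b$.

*Fluctuation.* We have $w\le K$ and $|\Theta|\le B\sqrt N$. Jensen's inequality and (7) therefore give
$$\mathbb E(k_i(\theta_1)\cdot g_1)^2\le K(CN+\sigma^2)\lambda_i^{-2}\,\mathbb E_q|\nabla\varphi_i|^2\le CKN(1+\sigma^2)=:v.$$
By Chebyshev's and Hoeffding's inequalities, $\hat r_i$ is within $2\sqrt{v/\lfloor n/u\rfloor}$ of $\mathbb E[k_i(\theta_1)\cdot g_1]$ with probability at least $1-e^{-u/8}$; see [18]. Set
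$$u=\lceil8\log(m|\mathcal Q|/\varepsilon)\rceil,\qquad K=\frac n{(1+\sigma^2)\exp(C_1\sqrt N\log N)}.$$
Both $u$ and $m$ are at most $\exp(C\sqrt N\log N)$, and reachability forces $K\ge1$. For a large constant $C_1$ we thus have $n\ge u$ and $4mv/\lfloor n/u\rfloor\le b^2$.

A union bound now shows that, with probability at least $1-\varepsilon$,
$$\big|S(q)-\sqrt{\operatorname{Var}_qh_q}\big|\le3b\quad\text{for every reachable }q.\tag{9}$$

*Step 3. Selection.* The hypothesis on $n$ gives $K\ge2K_\delta$. By Step 1 and Proposition 3(b), some reachable $q$ has $\operatorname{Var}_qh_q\le b^2$. On the event (9), it follows that $\operatorname{Var}_{\hat q}h_{\hat q}\le49b^2$. Proposition 3(a) and Pinsker's inequality give $\mathrm{TV}(\hat q,p)\le12\kappa b$. Proposition 3(b), with the two densities interchanged, gives $\operatorname{Var}_p(\hat R-R)\le\varepsilon^2$. This proves part 1.

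*Step 4. A perturbation supported near a given set.* We first construct a cutoff with dimension-free bounds. Wells's extension theorem [19], in the case of zero prescribed gradients, says the following. If $|F(x)-F(y)|\le M|x-y|^2/4$ on a closed set $E$, then $F$ has an extension to $\mathbb R^N$ whose gradient is $M$-Lipschitz and vanishes on $E$.

Given a closed set $G$, apply this with $E=G\cup\{\operatorname{dist}(\cdot,G)\ge\delta\}$, $F=1_G$ and $M=4/\delta^2$. Every point is within $\delta$ of $E$, so $|\nabla F|\le4/\delta$. Compose $F$ with the function that equals $3t^2-2t^3$ on $[0,1]$, zero to the left and one to the right. The result is a function $\chi$ with values in $[0,1]$ and
$$\chi=1\text{ on }G,\qquad\chi=0\text{ off }G^\delta,\qquad|\nabla\chi|\le6/\delta,\qquad\operatorname{Lip}(\nabla\chi)\le102/\delta^2.\tag{10}$$

Now let $\delta\le1/(2\sqrt\kappa)$, and let $A$ be closed with $p(A)\ge\delta$. Choose a hyperplane $\{\theta(1)=t\}$ that bisects the $p$-mass of $A$. One of its two closed half-spaces has $p$-mass at most $1/2$. Let $G$ be the part of $A$ in that half-space, so $p(G)\ge\delta/2$.

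The density of $\theta(1)$ under $p$ is at most $\frac12\mathbb E_p|\partial_1R|\le\frac12\sqrt\kappa$, because $\mathbb E_p(\partial_1R)^2=-\mathbb E_p\partial_1^2R\le\kappa$. Hence $p(G^\delta)\le3/4$.

Put $a=\delta^2/102$ and $R'=R+a\chi$. Its gradient is $(\kappa+1)$-Lipschitz, and its LSI constant is at most $\kappa e^a$. By Talagrand's inequality, the mean moves by at most $\sqrt{2\kappa a}\le1$. So $R'\in\mathcal R(2\kappa)$. Since $Z=\mathbb E_pe^{a\chi}\le\frac14+\frac34e^a$,
$$p_{R'}(G)-p(G)=p(G)\frac{e^a-Z}Z\ge\frac\delta8(1-e^{-a})\ge\frac{\delta a}{16}.$$
We have shown that
$$R'=R\text{ off }A^\delta,\qquad\mathrm{TV}(p_R,p_{R'})\ge\delta^3/1632.\tag{11}$$

*Step 5. Coupling.* By (F1), the observations under $R$ and $R'$ can be coupled to agree until the first visit to $A^\delta$. The larger of the two errors of any sampler is therefore at least
$$\tfrac12\Big(\delta^3/1632-\mathbb P_R(\text{some }\theta_k\in A^\delta)\Big).\tag{12}$$
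The probability is at most $n\bar\pi(A^\delta)$. By (2) and the hypothesis on $n$, we can choose $A$ to make this at most $2\cdot10^{-4}\delta^3$. Then (12) exceeds $10^{-4}\delta^3$. ∎

### C. The Kullback–Leibler Threshold

For smooth $\pi$ the coverage number can be evaluated. We also let the agents move, so the result covers the regime of short runs and small steps considered in [1]. Put $\delta_0=1/(2\sqrt\kappa)$ and $\varepsilon_0=10^{-4}\delta_0^3$.

**Theorem 5.** *Let $n$ agents start independently from a known density $\pi=e^{-U}$, where $\nabla U$ is $\kappa$-Lipschitz and $|\nabla U(0)|\le\kappa\sqrt N$. Let $R\in\mathcal R(\kappa)$ and $D=\mathrm{KL}(p_R\|\pi)$.*

1. *Suppose their first observations satisfy (F2) and $n\ge(1+\sigma^2)\exp(D+C\sqrt N\log N)$. Then algorithm (6) is $\varepsilon$-accurate with probability at least $1-\varepsilon$.*

2. *Suppose each agent evaluates any finite number of gradients, all within distance $\ell\le\sqrt N$ of its start. If $n\le\exp(D-C(1+\ell)\sqrt N)$, there is $R'\in\mathcal R(2\kappa)$ such that every sampler has error at least $\varepsilon_0$ at $R$ or at $R'$. Moreover, $|\mathrm{KL}(p_{R'}\|\pi)-D|\le C\sqrt N$.*

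Formula (3) is the case $\ell=O(1)$, with $\sigma$ polynomial in $N$ and a fixed accuracy below $\varepsilon_0/2$.

**Proof.** Let $p=p_R$ and $\psi=\log(p/\pi)$, so that $\mathbb E_p\psi=D$. By (7), $|\nabla\psi(\theta)|\le C(\sqrt N+|\theta|)$. The Poincaré inequality gives $\operatorname{Var}_p\psi\le CN$.

By Chebyshev's inequality, $\psi\le D+C\sqrt{N/\delta}$ outside a set of $p$-mass $\delta/2$. If $p(A)\ge\delta$, then
$$\pi(A)=\int_Ae^{-\psi}dp\ge\tfrac\delta2\,e^{-D-C\sqrt{N/\delta}}.$$
This bounds $K_\delta(R,\pi)$, and part 1 follows from Theorem 1.

For part 2, take $A=\{\psi\ge D-C\sqrt N,\ |\theta|\le C\sqrt N\}$, with $C$ so large that $p(A)\ge1/2\ge\delta_0$. The gradient bound gives $\psi\ge D-C(1+\ell)\sqrt N$ on $A^{\delta_0+\ell}$. Thus
$$\pi(A^{\delta_0+\ell})\le\exp\big(-D+C(1+\ell)\sqrt N\big).\tag{13}$$
An agent can visit $A^{\delta_0}$ only if it starts in $A^{\delta_0+\ell}$. Now apply (11), (12) and a union bound, enlarging $C$. The last claim follows from $|\log(p_{R'}/p)|\le1/2$ and $\operatorname{Var}_p\psi\le CN$. ∎

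### D. Comments

The next theorem, proved in Sec. VII, answers three natural questions. The subexponential factor in Theorem 1 is necessary. Knowledge of $\pi$ cannot be dropped. Long runs of (1) do not in general remove the exponential cost.

**Theorem 6.** *The following hold for all large $N$. In (a) and (b) the constants are absolute, the points are i.i.d. from $\pi$, and the gradients are exact.*

*(a) Let $\pi=\gamma$ and $n\le\exp(c\sqrt{N/\log N})$. Every sampler has error at least $0.9$ at some strongly concave $R\in\mathcal R(2)$ with $\int p_R^2/\gamma\le C$.*

*(b) Let $n\le N^{N/7}$. Every sampler that is not given $\pi$ has error at least $c$ for some $R\in\mathcal R(C)$ and some $C^\infty$ density $\pi$ with $p_R\le2e^2\pi$.*

*(c) Fix $a\in(0,1)$. Let the agents run (1) from $\gamma$, with $\mu\in(0,1)$, i.i.d. noise $\mathbf N(0,s^2I)$ and arbitrary stopping rules. Suppose $T_0=\mu s^2/(2-\mu)$ satisfies $|T_0-1|\ge a$. Let $R=-|\theta-m|^2/2$ with $|m|=\sqrt N$. There is $R'\in\mathcal R(2)$ such that every sampler using at most $e^{c(a)N}$ observations has error at least $10^{-5}$ at $R$ or at $R'$.*

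In (a) and (b), both $K_\delta(R,\pi)$ and $\mathrm{KL}(p_R\|\pi)$ are bounded independently of $N$. In (c), the excluded value $T_0=1$ is the one at which the agents' own stationary law is $p_R$.

## V. Tracking Analysis in a Non-Stationary Environment

As in [1], let the reward evolve as a finite-state Markov chain that the observer does not see. The points $\theta_k$ are i.i.d. from a density $\pi$ as in Theorem 5. The gradients have additive i.i.d. centered noise with $\mathbb E|\xi_k|^2\le\sigma^2$. The chain, the points and the noise are independent.

**Theorem 7.**

1. *Suppose every state $R$ lies in $\mathcal R(\kappa)$ and has $\mathrm{KL}(p_R\|\pi)\le D$. Suppose the chain jumps with probability at most $\eta$ per observation. Apply (6) to the latest $n=\lceil(1+\sigma^2)e^{D+C\sqrt N\log N}\rceil$ observations. At each time $k\ge n$, the estimate is $\varepsilon$-accurate for the current reward with probability at least $1-\varepsilon-n\eta$.*

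2. *Let $R\in\mathcal R(\kappa)$ and $D=\mathrm{KL}(p_R\|\pi)$. There is $R'\in\mathcal R(2\kappa)$ with the following property. For the stationary chain that flips between $R$ and $R'$ with probability $\eta\in(0,1/2]$, any estimate is within $\varepsilon_0$ in total variation of the current Gibbs measure with probability at most $\frac12+e^{-D+C\sqrt N}/(4\eta)$.*

For $\sigma$ polynomial in $N$, the critical switching rate is therefore $\exp(-D+O(\sqrt N\log N))$.

**Proof.** The window contains a jump with probability at most $n\eta$. Given a path of the chain with no jump in the window, Theorem 5 applies. This proves part 1.

For part 2, take $A$ and $R'$ from the proof of Theorem 5 with $\ell=0$. By (11), an estimate can be $\varepsilon_0$-close to at most one of the two Gibbs measures. Reveal the state of the chain at every visit to $A^{\delta_0}$. The observations contain no further information about the chain.

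If the last visit was $j$ steps ago, the best guess of the current state is correct with probability $\frac12+\frac12(1-2\eta)^j$. If there has been no visit, it is correct with probability $\frac12$. Each $j\ge0$ has probability at most $\pi(A^{\delta_0})$. Sum over $j$ and use (13). ∎

## VI. Proofs of Propositions 2–4

For $q=e^{-V}$, let $P_t=e^{t\mathcal L_q}$ be the semigroup of $dX_t=-\nabla V(X_t)dt+\sqrt2\,dW_t$. Write $\|\cdot\|_r$ for the norm of $L^r(q)$. We use four published results. In the first three, $q\in\mathcal P_d(\kappa)$.

- *Hypercontractivity* [16]. We have $\|P_tF\|_r\le\|F\|_2$ for $r=1+e^{2t/\kappa}$.
- *Harnack inequality* [20]. We have $(P_1F(x))^2\le P_1(F^2)(y)\,e^{C_0|x-y|^2}$, where $C_0$ depends only on $\kappa$.
- *Heat flow contraction* [14, forward step in the proof of Theorem 3]. We have
$$\mathrm{KL}(\nu*\gamma_t\|q*\gamma_t)\le\frac\kappa{\kappa+t}\,\mathrm{KL}(\nu\|q).\tag{14}$$
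- *Caffarelli's contraction theorem* [21]. If $\nabla^2V\preceq MI$ and $\nabla^2f\succeq mI$ with $m>0$, the Brenier map from $e^{-V}$ to $e^{-f}$ is $\sqrt{M/m}$-Lipschitz.

Mollifying a function with Lipschitz gradient preserves its Hessian bounds and changes it by a uniformly small amount. By Holley–Stroock, the LSI constant changes by a factor tending to one. In proving inequalities we may therefore assume that potentials are smooth, with bounded derivatives of each order at least two, and pass to the limit.

### A. Proof of Proposition 2

Let $\bar x$ be the mean of $q$ and put $\Phi(x)=C_0(|x-\bar x|^2+\kappa d)$. Move the exponential in the Harnack inequality to the left and integrate against $q(dy)$. Jensen's inequality gives $(P_1F(x))^2\le\|F\|_2^2e^{\Phi(x)}$. With $r=1+e^{2\tau/\kappa}$, hypercontractivity then gives
$$|P_{1+\tau}F(x)|^r\le\big(P_1|P_\tau F|^{r/2}(x)\big)^2\le\|P_\tau F\|_r^r\,e^{\Phi(x)}\le\|F\|_2^r\,e^{\Phi(x)}.$$
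So the squared Hilbert–Schmidt norm of $P_{1+\tau}$ is at most $\mathbb E_qe^{2\Phi/r}$.

The sub-Gaussian bound for linear functions implies $\mathbb E_qe^{s|x-\bar x|^2}\le(1-2\kappa s)^{-d/2}$ for $0\le s<1/(2\kappa)$. Taking $r=Cd$ with $C$ large gives $\mathbb E_qe^{2\Phi/r}\le2$, and then $1+\tau\le C\log d$. Hence the spectrum is discrete and $\sum_ie^{-2(1+\tau)\lambda_i}\le2$. The claim follows. ∎

### B. Proof of Proposition 3(a)

*Step 1. A strongly log-concave case.* Suppose $p=e^{-f}$ and $q=e^{-V}$, with both Hessians between $\kappa I$ and $3\kappa I$. Let $x+v(x)$ be the Brenier map from $q$ to $p$. Apply Caffarelli's theorem to this map and its inverse. The symmetric matrix $I+\nabla v$ then has eigenvalues in $[1/\sqrt3,\sqrt3]$ almost everywhere.

The change of variables formula reads $V(x)=f(x+v)-\log\det(I+\nabla v)$. Also $\log(1+z)\le z-z^2/6$ when $0<1+z\le\sqrt3$. Put $J=\mathbb E_q[\|\nabla v\|_F^2+3\kappa|v|^2]$. Strong convexity of $f$ gives
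$$\mathrm{KL}(q\|p)=\mathbb E_q\big[f(x)-f(x+v)+\log\det(I+\nabla v)\big]\le\mathbb E_q[\operatorname{div}v-\nabla f\cdot v]-J/6.$$
Since $h=V-f$, the identities (8) give
$$\mathbb E_q[\operatorname{div}v-\nabla f\cdot v]=\mathbb E_q[\nabla h\cdot v]=-\operatorname{Cov}_q(h,\operatorname{div}_qv)\le\sqrt{J\operatorname{Var}_qh}.$$
Maximizing over $J$ yields $\mathrm{KL}(q\|p)\le\frac32\operatorname{Var}_qh$.

*Step 2. The general case.* Let $t=1/(2\kappa)$ and $Y=X+\sqrt t\,Z$, with $Z$ an independent standard Gaussian. Whether $X\sim p$ or $X\sim q$, the conditional law of $X$ given $Y$ satisfies the Hessian bounds of Step 1. The log ratio of the two conditional densities is $h$ plus a constant. The chain rule, (14) and Step 1 give
$$\mathrm{KL}(q\|p)\le\frac\kappa{\kappa+t}\mathrm{KL}(q\|p)+\frac32\,\mathbb E_q\operatorname{Var}_q(h(X)\mid Y).$$
The left side is finite because $h$ grows at most quadratically. The last expectation is at most $\operatorname{Var}_qh$. So $\mathrm{KL}(q\|p)\le\frac32(1+2\kappa^2)\operatorname{Var}_qh$. ∎

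### C. Proof of Proposition 3(b)

Put $s^2=\operatorname{Var}_qh$. We first prove the dimension-free bound
$$\|h-\mathbb E_qh\|_4\le C(1+s).\tag{15}$$

Let $\tau=1/(2\kappa)$, and write $[\cdot]$ for the norm of $L^2(0,\tau)$. Define
$$a_r(t)=\|\nabla P_th\|_r,\qquad b_r(t)=\|P_t\nabla h\|_r,$$
where $P_t$ acts on each component. Duhamel's formula is
$$\nabla P_th=P_t\nabla h-\int_0^tP_{t-t'}\big(\nabla^2V\,\nabla P_{t'}h\big)dt'.$$
It gives $|a_r(t)-b_r(t)|\le\kappa\int_0^ta_r$, and hence $[a_r-b_r]\le\frac12[a_r]$. In particular $[a_4]\le2[b_4]$ and $[b_2]\le\frac32[a_2]$.

By synchronous coupling, $|P_t\nabla h|$ is Lipschitz with constant $2\kappa e^{\kappa t}\le4\kappa$ for $t\le\tau$. Concentration gives $b_4(t)\le b_2(t)+C$. Finally, $2\int_0^\infty a_2^2=s^2$. Together these bounds give $[a_4]\le C(1+s)$.

Choose $t\in(0,\tau]$ with $a_4(t)\le[a_4]/\sqrt\tau$. For the stationary diffusion, Itô's formula gives
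$$h(X_t)-P_th(X_0)=\sqrt2\int_0^t\nabla P_{t-t'}h(X_{t'})\cdot dW_{t'}.$$
By the Burkholder–Davis–Gundy and Minkowski inequalities, this has $L^4$ norm at most $C[a_4]$. Next put $F=P_th-\mathbb E_qh$. The Poincaré inequality, applied to $F^2$ and to $F$, gives
$$\|F\|_4^4\le\kappa^2\|\nabla F\|_4^4+4\kappa\|F\|_4^2\|\nabla F\|_4^2.$$
Thus $\|F\|_4\le Ca_4(t)$, and (15) follows.

Now $\mathbb E_q|e^h-1|=2\,\mathrm{TV}(p,q)\le2\omega$. So $q(|h|>b/2)\le\zeta:=2\omega/(1-e^{-b/2})$. For independent $X,X'\sim q$, Cauchy–Schwarz and (15) give
$$2s^2=\mathbb E(h(X)-h(X'))^2\le b^2+C\sqrt\zeta\,(1+s^2).$$
Choose $\omega$ so that $C\sqrt\zeta\le b^2/3$. Then $s\le b$. ∎

### D. Proof of Proposition 4

We first cover a ball of radius $1/2$ in total variation.

**Lemma 8.** *Let $q\in\mathcal P_d(\kappa)$, $d\ge2$ and $\eta\in(0,1)$. The set $\{p\in\mathcal P_d(\kappa):\mathrm{TV}(p,q)\le1/2\}$ splits into at most $\exp\exp(C\sqrt d\log d)$ parts of TV-diameter at most $\eta$.*

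**Proof.** For $p=e^{-f}$ we have $\mathbb E_p|\nabla f|^2=\mathbb E_p\Delta f\le\kappa d$ and $\Delta p=-p\operatorname{div}_p\nabla f$. So (8) gives $\int|\Delta p|\le\kappa\sqrt{2d}$, and likewise for $q$.

Let $h=\log(p/q)$, $r=p/(p+q)$ and $w=(p+q)r^2(1-r)^2$. Then $w\le p$ and $\nabla r=r(1-r)\nabla h$. Integration by parts gives
$$2\int w|\nabla h|^2=\int\big[(1-r)^2\Delta p+r^2\Delta q\big]\le2\kappa\sqrt{2d}.$$
Also $\int(p+q)r(1-r)\ge\frac12\int\min(p,q)\ge\frac14$. By Cauchy–Schwarz, $\int w\ge1/32$.

The function $G=|\nabla h|$ is $2\kappa$-Lipschitz, so $\operatorname{Var}_pG\le4\kappa^3$. Therefore
$$\tfrac1{32}(\mathbb E_pG)^2\le2\int wG^2+2\int w(G-\mathbb E_pG)^2\le2\kappa\sqrt{2d}+8\kappa^3.$$
It follows that $I(p\|q)=\mathbb E_pG^2\le C\sqrt d$.

The unit vector $F_p=\sqrt{p/q}\in L^2(q)$ thus has $\|\nabla F_p\|_2^2\le C\sqrt d$. It lies within $\eta/4$ of its projection onto the eigenfunctions with eigenvalue at most $16C\sqrt d/\eta^2$. By Proposition 2, their span has dimension $m\le\exp(C\sqrt d\log d)$. Split its unit ball into $(C/\eta)^m$ parts of diameter at most $\eta/2$. Since $\mathrm{TV}(p,p')\le\|F_p-F_{p'}\|_2$, this gives the required partition. ∎

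To cover the whole class, we apply Lemma 8 repeatedly along a path. Interpolating two potentials need not preserve (A2). We therefore interpolate the joint laws of a Markov chain with a bounded number of steps.

Call a number *admissible* if it is at most $\exp\exp(C\sqrt N\log N)$. A product of polynomially many admissible numbers with the same $C$ is admissible, with a larger $C$.

*Step 1. A path of joint laws.* Let $\mathcal F\subset\{p_R:R\in\mathcal R(\kappa)\}$ have $W_2$-diameter at most $\varrho$. Fix $q\in\mathcal F$, an integer $T$ independent of $N$, and $t=1/(2\kappa)$. For $p=e^{-f}\in\mathcal F$ and $s\in[0,1]$, define the probability kernel
$$k_s(y,x)=\exp\big(-sf(x)-|x-y|^2/(2t)-\Psi_s(y)\big),$$
where $\Psi_s$ normalizes it. Draw $X_0\sim q$. For $j=1,\dots,T$, draw $Y_j\sim\mathbf N(X_{j-1},tI)$ and then $X_j\sim k_s(Y_j,\cdot)$. Let $\nu_{p,s}$ be the joint law, in dimension $d=(2T+1)N$. The law $\nu_{p,0}$ does not depend on $p$.

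We claim that $\nu_{p,s}\in\mathcal P_d(\kappa')$, where $\kappa'$ depends only on $(\kappa,T)$. Each transition is $\kappa$-strongly log-concave. So it has LSI constant at most $1$ and covariance at most $I/\kappa$. Hence $\nabla^2\Psi_s=t^{-2}\operatorname{Cov}-t^{-1}I$ has norm at most $2\kappa$, and (A1) follows.

For (A2), add the variables one at a time. Let $z$ denote the variables already present, and let $k(z,\cdot)$ be the law of the new variable $x$. For smooth $F>0$, put $\bar F(z)=\int F(z,x)k(z,x)dx$. Then
$$\operatorname{Ent}F=\mathbb E\operatorname{Ent}_kF+\operatorname{Ent}\bar F,\qquad\nabla\bar F=\mathbb E_k\nabla_zF+\operatorname{Cov}_k(F,\nabla_z\log k).$$
The field $\nabla_z\log k$ is $2\kappa$-Lipschitz in $x$. So the covariance has norm at most $2\kappa\bar F\,W_2(Fk/\bar F,k)$. Talagrand's inequality and the LSI for $k$ give
$$\frac{|\nabla\bar F|^2}{\bar F}\le2\,\mathbb E_k\frac{|\nabla_zF|^2}F+8\kappa^2\,\mathbb E_k\frac{|\nabla_xF|^2}F.$$
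If the LSI constant before this step is $L$, it is therefore at most $1+8\kappa^2L$ afterwards. This proves the claim.

*Step 2. Partitioning along the path.* Let $X\sim k_s(y,\cdot)$. Integration by parts against $X-y$ and strong convexity give
$$\mathbb E|X-y|^2\le2N/\kappa+|\nabla f(y)|^2/\kappa^2.$$
By (7) and induction, $\mathbb E|\nabla f(X_j)|^2\le CN$ for $j\le T$, uniformly in $s$. The chain rule and the LSI for each transition now give
$$\mathrm{KL}(\nu_{p,s}\|\nu_{p,s'})\le CN(s-s')^2.$$
So there is a grid $0=s_0<\dots<s_J=1$ with $J\le C\sqrt N$ on which consecutive laws are within $1/4$ in total variation, for every $p\in\mathcal F$.

Fix $\eta\le1/4$. Suppose that the laws $\nu_{p,s_i}$ have TV-diameter at most $\eta$ as $p$ ranges over some part of $\mathcal F$. This holds for all of $\mathcal F$ when $i=0$. Pick $p_0$ in that part. All the laws $\nu_{p,s_{i+1}}$ from that part are within $1/2$ of $\nu_{p_0,s_i}$. Lemma 8 splits the part into an admissible number of pieces on which they have diameter at most $\eta$.

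After $J$ steps, $\mathcal F$ is split into an admissible number of parts, within each of which
$$\mathrm{TV}(\nu_{p,1},\nu_{p',1})\le\eta,\qquad W_2(\nu_{p,1},\nu_{p',1})\le4\sqrt{\kappa'\eta}.\tag{16}$$
The second bound follows from the first. Indeed, the normalized minimum of the two laws has KL divergence at most $-\log(1-\eta)\le2\eta$ from each, and Talagrand's inequality applies.

*Step 3. Contraction.* At $s=1$ the chain is the proximal sampler, and $k_1$ maps $p*\gamma_t$ to $p$. Let $\tilde p$ be the law of $X_T$. Convexity of KL gives
$$\mathrm{KL}(q*\gamma_t\|p*\gamma_t)\le W_2^2(q,p)/(2t)\le\kappa\varrho^2.$$
Data processing and (14) then give
$$\mathrm{KL}(\tilde p\|p)\le\kappa\varrho^2\Big(\frac\kappa{\kappa+t}\Big)^{T-1}.\tag{17}$$

Choose $T$, depending only on $\kappa$, so that (17) and Talagrand's inequality give $W_2(\tilde p,p)\le\varrho/8$. Then choose $\eta$ with $4\sqrt{\kappa'\eta}\le1/4$. If $\varrho\ge1$, each part in (16) has $W_2$-diameter at most $\varrho/4+1/4\le\varrho/2$.

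By (7), the whole class has diameter at most $C\sqrt N$. Repeat the construction within each part, with a new $q$ and the same $T$ and $\eta$. After $C\log N$ rounds we have an admissible number of parts of diameter at most $1$.

Perform one last round with $\varrho=1$. Choose $T$ so that (17) gives $\mathrm{TV}(\tilde p,p)\le\delta/4$, and take $\eta=\delta/4$. Each resulting part has TV-diameter at most $\delta$. Choosing one member of each gives $\mathcal Q$. ∎

## VII. Proof of Theorem 6

### A. Proof of Part (a)

A sampler can move an observed point along its observed gradient, and so make its output correlated with the reward. We use a random reward with three length scales and show that no output has the correct correlation with all three.

Let $A$ be a large constant, and let $a=c_1/\sqrt{N\log N}$ with $c_1$ small in terms of $A$. Take independent smooth centered Gaussian fields with
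$$\mathbb E\,h_j(x)h_j(y)=A^2e^{-ja|x-y|^2/2},\qquad j=1,2,3.$$
Put $H=(h_1,h_2,h_3)$ and $h=h_1+h_2+h_3$. Let $\chi$ be a fixed smooth function of $|\theta|/\sqrt N$ with values in $[0,1]$, equal to $1$ for $|\theta|\le2\sqrt N$ and to $0$ for $|\theta|\ge3\sqrt N$. Set
$$R=-|\theta|^2/2+\chi h.$$

*Step 1. Curvature.* For $k=0,1,2$, consider the process $\partial_e^kh(x)$, indexed by $|x|\le3\sqrt N$ and unit vectors $e$. The spectral measure of $h_j$ is $A^2\mathbf N(0,jaI)$. So the process has variance at most $CA^2a^k$, and its canonical metric is at most
$$CAa^{k/2}\big(\sqrt a\,|x-x'|+|e-e'|\big).$$
Dudley's entropy bound [22] gives $\mathbb E\sup|\partial_e^kh|\le CAa^{k/2}\sqrt{N\log N}$. Since $a\ge1/N$, the product rule yields $\mathbb E\sup\|\nabla^2(\chi h)\|\le CAc_1$. Choose $c_1$ so that $\frac12I\preceq-\nabla^2R\preceq\frac32I$ everywhere with probability at least $0.99$.

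*Step 2. A true sample.* Let $Z=\int e^{\chi h}d\gamma$. For independent $x,y\sim\gamma$, we have $\chi(x)\to1$ and $\operatorname{Cov}(h(x),h(y))\to0$ in probability. Bounded convergence gives $\mathbb EZ\to e^{3A^2/2}$ and $\mathbb EZ^2\to e^{3A^2}$. Thus $Z/\mathbb EZ\to1$ in $L^2$.

Also $\mathbb E\int e^{2\chi h}d\gamma\le e^{6A^2}$. So $\int p_R^2/\gamma\le C$ with probability at least $0.99-o(1)$, where $C$ depends on $A$. By Cauchy–Schwarz this bounds the mean of $p_R$ by a constant. Hence $R$ has all the properties stated in (a) with probability at least $0.98-o(1)$.

Given $H$, draw $Y\sim p_R$. We use the planting argument of [23]. Relative to $\operatorname{Law}(H)\otimes\gamma$, the pair $(H,Y)$ has density $e^{\chi(y)h(y)}/Z$. Replacing $Z$ by $\mathbb EZ$ changes this law by $o(1)$ in total variation. Under the modified law, $|Y|\le2\sqrt N$ with probability $1-o(1)$. Given such a $Y$, Gaussian tilting gives
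$$H(Y)\sim\mathbf N\big(A^2(1,1,1),\,A^2I_3\big).\tag{18}$$

*Step 3. The output of a sampler.* Suppose $n\le e^{aN/100}$. With probability $1-o(1)$, all observation points have norm below $2\sqrt N$ and mutual distances above $\sqrt N$. Condition on such points. The data are then equivalent to the Gaussian vector $G=(\nabla h(\theta_i))_{i\le n}$.

Differentiating the covariance functions gives
$$\operatorname{Cov}G=6aA^2(I+E),\qquad\|E\|\le Cn(1+aN)e^{-aN/2},$$
$$\operatorname{Cov}\big(h_j(x),\nabla h(\theta_i)\big)=A^2ja\,(x-\theta_i)\,e^{-ja|x-\theta_i|^2/2}.$$
For any $x$, let $\theta_i$ be a nearest observation point. All the others are at distance at least $\sqrt N/2$ from $x$. With $z=e^{-a|x-\theta_i|^2/2}$, Gaussian conditioning gives
$$\mathbb E[H(x)\mid G]=\tfrac16\big((x-\theta_i)\cdot\nabla h(\theta_i)\big)\,(z,2z^2,3z^3)+O\big(N^Cn^{3/2}e^{-aN/8}|G|\big),$$
uniformly in $x$. Since $\mathbb E|G|^2=6aA^2nN$ and $aN/\log N\to\infty$, the remainder tends to zero in probability. The main term always lies in the closed cone
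$$\mathcal C=\{y\in\mathbb R^3:4y_1y_3=3y_2^2\}.$$

Given the data and the sampler's own randomness, its output $\alpha$ is fixed. The vector $H(\alpha)$ then has the conditional mean above and total conditional variance at most $3A^2$.

*Step 4. Separation.* Let $d_0>0$ be the distance from $(1,1,1)$ to $\mathcal C$. Choose $A$ with $12/(d_0A)^2\le0.01$, and consider the set
$$\{x:\operatorname{dist}(H(x),\mathcal C)\ge d_0A^2/2\}.$$
By Chebyshev's inequality and Step 3, it contains $\alpha$ with probability at most $0.01+o(1)$. By (18), it contains $Y$ with probability at least $0.99-o(1)$. So the error, averaged over $H$, is at least $0.98-o(1)$. Some realization with the properties stated in (a) therefore has error at least $0.9$. ∎

### B. Proof of Part (b)

Let $M=\lceil N^{0.3N}\rceil$. Choose $\tau\in(0,1)$ so small that $\gamma_\tau(|x|>1)=o(1/n)$. Draw independent centers $z_1,\dots,z_M\sim\gamma_{1-\tau}$ and set
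$$\pi=\frac12\gamma+\frac1{2M}\sum_{j=1}^M\mathbf N(z_j,\tau I).$$
Let $G$ be the union of the closed unit balls about the centers. Take $\chi$ from (10) with $\delta=1$. With $F(\theta)=\sin\theta(1)$, put
$$R=-|\theta|^2/2+\chi F,\qquad R'=-|\theta|^2/2+(1-\chi)F.$$
Both rewards lie in $\mathcal R(C)$, by (10) and Holley–Stroock. Both Gibbs densities are at most $e^2\gamma\le2e^2\pi$.

A volume bound gives $\gamma(G^1)\le M(4e/N)^{N/2}=o(1/n)$. So, uniformly in the centers, $p_R$ is within $o(1)$ of $\gamma$, and $p_{R'}$ is within $o(1)$ of $\tilde\gamma\propto e^F\gamma$.

Now average over the centers. Since $n^2/M\to0$, the following hold with probability $1-o(1)$: no center is used twice, all draws around centers lie in $G$, and all draws from the component $\gamma$ lie outside $G^1$. Draws around distinct centers are independent with law $\gamma$.

Under either reward, the data are therefore within $o(1)$ in total variation of $n$ independent copies of
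$$\big(\theta,\ -\theta+\zeta\nabla F(\theta)\big),$$
where $\theta\sim\gamma$ and $\zeta$ is an independent fair bit. For some centers and one of the two rewards, the error is thus at least $\frac12\mathrm{TV}(\gamma,\tilde\gamma)-o(1)$. The distance $\mathrm{TV}(\gamma,\tilde\gamma)$ is a positive absolute constant. ∎

### C. Proof of Part (c)

Here $R\in\mathcal R(1)$. Let $\theta_\perp$ be the component of $\theta$ orthogonal to $m$, and set
$$A=\Big\{|(\theta-m)\cdot m|\le N/4,\quad\big||\theta_\perp|/\sqrt N-1\big|\le a/8\Big\}.$$
Then $p_R(A)\to1$. Take $\delta=1/2$.

After $k$ steps, an unstopped agent has $\theta_k-m\sim\mathbf N(-rm,vI)$, where $r=(1-\mu)^k$ and $v=r^2+(1-r^2)T_0$. If $|\sqrt v-1|\ge a/4$, concentration of the Gaussian norm gives $\mathbb P(\theta_k\in A^\delta)\le e^{-c'N}$, with $c'>0$ depending only on $a$.

Otherwise $v\le2$ and $(1-r^2)a\le|v-1|\le9a/16$, so $r\ge1/2$. In this case $(\theta_k-m)\cdot m\sim\mathbf N(-rN,vN)$ gives the same bound.

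Whatever the stopping rules, $n$ observations lie among the first $n$ iterates of the first $n$ unstopped runs. A visit to $A^\delta$ thus has probability at most $n^2e^{-c'N}$. Take $c(a)=c'/3$ and apply (11) and (12). ∎

## VIII. Conclusions and Extensions

For smooth rewards satisfying a log-Sobolev inequality and a known observation law, the sample size of adaptive IRL is the coverage number (2), up to a subexponential factor. For a smooth initialization density, its logarithm is $\mathrm{KL}(p_R\|\pi)+O(\sqrt N\log N)$. The same divergence sets the fastest switching rate that can be tracked. Any exponential cost in the dimension thus comes from the mismatch between where the agents look and where the Gibbs measure puts its mass.

**Extensions.** Three questions remain open.

1. Can a recursive algorithm attain (3) with running time polynomial in the number of observations?
2. For long runs of (1), the occupation measure depends on the unknown reward. Does the structure of (1) allow an upper bound that matches part 2 of Theorem 1? By Theorem 6(b), coverage alone is not enough.
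3. What is the correct power of $\log N$ in the subexponential factor?
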